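# Sharp Limits on Safe Learning for Systems With Matched Lipschitz Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe initial policy for a discrete-time system with an unknown nonlinearity can be computed from a Lipschitz bound alone, by solving a semidefinite program (SDP). We study how much more can be guaranteed by using archival data in full and adapting on-line. We consider noise-free systems with a known controllable linear part and a nonlinearity that enters through the input matrix. Learners are deterministic, and guarantees must hold for every nonlinearity consistent with the bound and the data.

Suppose that the number $n$ of states is at most a fixed multiple of the number $m$ of inputs. Above an explicit threshold on the Lipschitz bound, every learner needs $e^{\Omega(m)}$ samples to respect any fixed bound on overshoot. This threshold is exactly that of the SDP for networks of identical single-input agents, and for every left-invertible plant when the nonlinearity is measured in a norm determined by the plant. Delays and unstable zeros are allowed. If only global boundedness is required, then in every dimension learning enlarges the tolerable Lipschitz bound by a factor of at most $e(n+1)$, and on some plants it gains at least $(n+1)/2$. An example shows that both limits can fail for unmatched nonlinearities.

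**Index Terms.** Safe learning; semidefinite programming; Lipschitz nonlinearities; sample complexity; feedback capability; non-minimum-phase systems.

## I. Introduction

A controller that learns on a physical plant has to be safe before it has learned much. Chakrabarty, Jha, Buzzard, Wang and Vamvoudakis [1] address this by compressing archival data into one number, an estimate of the Lipschitz constant of the unmodeled dynamics. An SDP turns this number into a stabilizing linear policy, which initializes approximate dynamic programming (ADP). Their premise is that safety does not require a model of the nonlinearity.

The procedure appears to discard a great deal. It forgets the sampled values, allows only linear feedback and quadratic certificates, and never uses the fact that the nonlinearity is the same function at every step. When the SDP is infeasible, one would therefore expect a better algorithm to succeed. We ask whether such an algorithm exists.

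Known converse results do not answer this question. For uncertainty described by integral quadratic constraints, nonlinear controllers do no better than linear ones [2], but that uncertainty can change with time and cannot be learned. Kharitenko and Scherer [3] prove exactness of a stability test for static nonlinearities by enlarging the dimension. Their result concerns a given loop and does not cover the choice of a controller.

For a fixed unknown function, learning does help. The SDP for $x_{t+1}=\phi(x_t)+u_t$ tolerates Lipschitz constants below $1$, whereas Xie and Guo [4] showed that in the scalar case feedback tolerates those below $3/2+\sqrt2$. For scalar systems of higher order, an impossibility bound is discussed in [5]. Liu [6] recently proved that the critical value for $x_{t+1}=\phi(x_t)+u_t$ in dimension $d$ is $1+(\log d)/(2d)+O((\log\log d)/d)$. Chen and Hazan [7] proved that exponentially large transients are unavoidable for the same plant with an unknown linear $\phi$.

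In the lower bounds of [4], [6] and [7], a prediction error reappears in full at the next step. A general linear part changes this. The controller can postpone its response to an error, spread it over time, or steer toward points at which $\phi$ is already known. With unstable zeros, the SDP threshold can also be far below the value suggested by the one-step gain.

*Contributions.* We work with matched nonlinearities, noise-free dynamics, deterministic learners and worst-case guarantees.

1. Theorem 1 is a lower bound against all learners, uniform over plants with many inputs and a bounded ratio $n/m$. It meets the SDP threshold, at any prescribed decay rate, whenever a certain Riccati matrix is a multiple of the identity. For networks of identical single-input agents, the sample complexity of safe control jumps from zero to $e^{\Theta(m)}$ exactly where the SDP becomes infeasible (Corollary 1).
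2. Theorems 2 and 3 determine, within the factor $2e$, the largest advantage that learning can have over the SDP when transients are unrestricted. It is linear in $n$. For each minimum-phase plant with scalar input and scalar nonlinearity argument, it is of the order of the relative degree.

For the first-order plant, [6] obtains divergence, which is a stronger conclusion than the overshoot in Theorem 1. The new content of Theorem 1 is the threshold for general linear dynamics and the bound on archival samples. Its main tool is a determinant inequality that covers all linear predictors of the next argument of $\phi$, including time-varying ones.

*Structure.* Section II states the problem and solves the SDP in closed form. Section III proves the lower bound for safe learning. Section IV treats unrestricted transients. Section V gives examples, and Section VI concludes.

*Notation.* Vector norms are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_P^2=x^\top Px$ for $P\succeq0$. We write $(a)_+=\max(a,0)$. Logarithms are natural.

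## II. Problem Formulation

### A. Problem statement

We study the model of [1] in the matched case,
$$
x_{t+1}=Ax_t+B\big(u_t+\phi(q_t)\big),\qquad q_t=Cx_t, \tag{1}
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $q_t\in\mathbb R^p$. The following assumption holds throughout Sections II–IV.

**Assumption 1.** The pair $(A,B)$ is controllable, $B$ has full column rank, and $C\ne0$. The map $\phi$ belongs to the class $\mathcal F_L$ of $L$-Lipschitz maps $\mathbb R^p\to\mathbb R^m$ with $\phi(0)=0$. Everything except $\phi$ is known, including $L>0$.

**Definition 1.** A *learner with $N$ samples* is a deterministic algorithm with two phases. It first evaluates $\phi$ at $N$ points, each of which may depend on the earlier values. The initial state is then revealed, and each $u_t$ is a Borel function of the samples and of $x_0,\dots,x_t$.

A recorded transition reveals one value of $\phi$, so archival data are covered. So are on-line identification, exploration and ADP, with no limit on memory or computation.

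The design condition of [1, Section IV], for decay rate $\alpha$, asks for $X\succ0$, $K$ and $\nu>0$ such that
$$
\|(A+BK)x+Bw\|_X^2-\alpha^2\|x\|_X^2+\nu^{-1}\big(L^2\|Cx\|^2-\|w\|^2\big)\le0 \tag{2}
$$
for all $x,w$. It becomes an SDP after a change of variables. It ensures $\|x_t\|_X\le\alpha^t\|x_0\|_X$ under $u=Kx$, for every $\phi\in\mathcal F_L$. Let $L_{\rm sdp}(\alpha)$ be the supremum of those $L$ for which (2) is feasible.

### B. The SDP in closed form

This subsection consists of standard linear-quadratic computations, included for completeness. For $\alpha>0$, define $P_\alpha\succeq0$ by
$$
\|x\|_{P_\alpha}^2=\inf\sum_{t\ge0}\alpha^{-2t}\|Cx_t\|^2 .
$$
The infimum is over trajectories of $x_{t+1}=Ax_t+Bv_t$ with $x_0=x$ and $\sum_t\alpha^{-2t}\|x_t\|^2<\infty$. Put
$$
R_\alpha=\alpha^{-2}B^\top P_\alpha B,\qquad
\gamma(\alpha)=\lambda_{\max}(R_\alpha)^{1/2},\qquad
\bar\gamma(\alpha)=(\det R_\alpha)^{1/(2m)} .
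$$
Thus $\|v\|_{R_\alpha}^2$ is the least weighted output energy that can follow an input impulse $v$.

We have $\gamma(\alpha)>0$, because later inputs cannot cancel the first nonzero Markov parameter. Call the plant *left-invertible* if $C(zI-A)^{-1}B$ has full column rank as a rational matrix. In that case $v$ is a linear function of finitely many outputs, so $R_\alpha\succ0$.

**Lemma 1.** *There is a matrix $K_\alpha$ such that, for all $x,v$,*
$$
\alpha^{-2}\|Ax+Bv\|_{P_\alpha}^2+\|Cx\|^2=\|x\|_{P_\alpha}^2+\|v-K_\alpha x\|_{R_\alpha}^2. \tag{3}
$$

*Proof.* The principle of optimality gives $\|x\|_{P_\alpha}^2=\|Cx\|^2+\alpha^{-2}\min_v\|Ax+Bv\|_{P_\alpha}^2$. Choose $K_\alpha$ to solve the normal equations $B^\top P_\alpha(A+BK_\alpha)=0$, and complete the square. ∎

A superscript $\delta$ will mean that $C^\top C$ is replaced by $C^\top C+\delta I$. Then $P_\alpha^\delta\succ0$, and $P_\alpha^\delta\to P_\alpha$ as $\delta\downarrow0$.

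**Lemma 2.** *If $0<\alpha<\rho$, then $\gamma(\alpha)\le(\rho/\alpha)^n\gamma(\rho)$.*

*Proof.* Fix $v$ and put $A_K=A+BK_\rho^\delta$. By (3), the spectral radius of $A_K$ is below $\rho$, and
$$
\sum_{t\ge1}\rho^{-2t}\|CA_K^{t-1}Bv\|^2\le\|v\|^2_{R_\rho^\delta}.
$$
Let $\chi(s)=\det(I-sA_K)$ and $\pi(s)=s\chi(s)(I-sA_K)^{-1}Bv$. The latter is a polynomial of degree at most $n$. For every real polynomial $g$ with $g(0)=1$, the coefficients of $g\pi$ form a finitely supported trajectory with $x_1=Bv$.

Let $\mu(r)$ be the geometric mean of $\|C\pi\|$ on $|s|=r$. Szegő's theorem [8] states that the infimum over such $g$ of the mean of $|g|^2\|C\pi\|^2$ on this circle is $\mu(r)^2$. Hence $\|v\|_{R_\alpha}\le\mu(1/\alpha)$.

The function $\log\|s^nC\pi(1/s)\|$ is subharmonic, so $\mu(1/\alpha)\le(\rho/\alpha)^n\mu(1/\rho)$. Since $\chi(0)=1$ and $\chi$ has no zeros in $|s|\le1/\rho$, the geometric mean of $|\chi|$ on $|s|=1/\rho$ is one. Thus $\mu(1/\rho)^2$ is at most the mean of $\|C\pi/\chi\|^2$ on that circle, which is the displayed sum. Let $\delta\downarrow0$. ∎

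**Proposition 1.** $L_{\rm sdp}(\alpha)=1/\gamma(\alpha)$.

*Proof.* If $L\gamma(\alpha)<1$, choose $\delta$ with $L^2R_\alpha^\delta\preceq I$. Then (3) gives (2) with $X=P^\delta_\alpha$, $K=K_\alpha^\delta$ and $\nu=L^2/\alpha^2$.

Conversely, assume (2) and apply it with $x_0=0$, $w_0=v$ and $w_t=0$ for $t\ge1$. This gives $\|x_t\|=O(\alpha^t)$ and, after summation, $L^2\sum_{t\ge1}\alpha^{-2t}\|Cx_t\|^2\le\|v\|^2$. Therefore $L\gamma(\rho)\le1$ for every $\rho>\alpha$. Apply Lemma 2 and let $\rho\downarrow\alpha$. ∎

## III. Safe Learning in High Dimension

### A. Main result

**Theorem 1.** *Let $\alpha\in(0,1]$ and $P=P_\alpha$.*

*(i) If $L\gamma(\alpha)\le1$, the policy $u=K_\alpha x$ uses no samples and gives $\|x_t\|_P\le\alpha^t\|x_0\|_P$ for every $\phi\in\mathcal F_L$.*

*(ii) For each $\epsilon\in(0,1]$ and $\kappa\ge1$ there is a constant $c=c(\epsilon,\kappa)$ with the following property. Suppose that $M\ge2$ and*
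$$
n\le\kappa m,\qquad L\bar\gamma(\alpha)\ge1+\epsilon,\qquad m\ge M^c\log(N+2).
$$
*Then, for every learner with $N$ samples, there are $\phi\in\mathcal F_L$ vanishing at its sample points, $x_0\in\operatorname{range}P$, and $t\le c\log M$ such that*
$$
\|x_0\|_P\le1,\qquad \|x_t\|_P>M\alpha^t .
$$
*If $N=0$, the last of the three conditions can be replaced by $m\ge c(\log M)^4$, and $\phi$ can be taken linear.*

**Remark 1.** The two thresholds coincide, and equal $L_{\rm sdp}(\alpha)$, when $R_\alpha$ is a multiple of the identity. This holds for networks of identical single-input agents. It also holds for every left-invertible plant after the change of input coordinates $B\mapsto BR_\alpha^{-1/2}$. In other words, if the Lipschitz condition is written as $\|\phi(q)-\phi(q')\|_{R_\alpha}\le L\|q-q'\|$, both thresholds are exactly $1$.

**Remark 2.** If the samples or the policy are random, the theorem applies to each realization. It then excludes certificates that are valid for all $\phi\in\mathcal F_L$ consistent with the data. It makes no claim about the probability of success for a $\phi$ fixed before the randomization.

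Part (i) follows from (3), since $\|\phi(q)\|_{R_\alpha}\le\|q\|$.

For part (ii) we build $\phi$ while the learner runs. Each new direction in the sequence $q_t$ is mapped to a fresh random vector. We show that the trajectories which stay bounded and produce too little in new directions occupy too small a volume to carry this randomness.

Building a function against a given algorithm is the resisting-oracle method [9], and fresh directions were used for control in [7]. Volume and entropy arguments for nonlinear feedback are familiar from data-rate theorems and Bode-type bounds [10], [11]. The samples will be handled by the greedy step of orthogonal matching pursuit [12].

### B. A volume bound for lossless systems

The $\phi$ that we construct is positively homogeneous. We may therefore replace $(A,B,x_t,u_t)$ by $(A/\alpha,B/\alpha,\alpha^{-t}x_t,\alpha^{-t}u_t)$. We also replace $(B,u,\phi)$ by $(B/\bar\gamma,\bar\gamma u,\bar\gamma\phi)$, and decrease $L$ if necessary. For the proof of (ii) we can thus assume
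$$
\alpha=1,\qquad \det R=1,\qquad L=1+\epsilon,
$$
where $R=R_1$.

Let $n'=\operatorname{rank}P$ and write $P=\Theta^\top\Theta$ with $\Theta\in\mathbb R^{n'\times n}$. With $w_t=\phi(q_t)$, set
$$
z_t=\Theta x_t,\qquad \zeta_t=R^{1/2}(u_t+w_t-K_1x_t).
$$
Identity (3) becomes
$$
\|z_{t+1}\|^2+\|q_t\|^2=\|z_t\|^2+\|\zeta_t\|^2. \tag{4}
$$
It shows that $z_{t+1}$ and $q_t$ vanish whenever $z_t$ and $\zeta_t$ do. Hence there are matrices with
$$
z_{t+1}=\bar Az_t+\bar B\zeta_t,\qquad q_t=\bar Cz_t,\qquad \|\bar C\|\le1 .
$$
Fix $t\ge0$ and let $\omega=(z_0,\zeta_0,\dots,\zeta_{t-1})\in\mathbb R^D$, where $D=n'+mt$. Write $q_s=\mathcal N_s\omega$ for $0\le s\le t$. Summing (4) gives
$$
\|\omega\|^2=\sum_{s<t}\|q_s\|^2+\|z_t\|^2. \tag{5}
$$

**Lemma 3.** *We have $\sum_{s\le t}\mathcal N_s^\top\mathcal N_s\preceq I$. Moreover, for every $g\in\mathbb R^{t+1}$,*
$$
\Big\|\sum_{s\le t}g_s\mathcal N_s\Big\|_F^2\ge m\|g\|^2 .
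$$

*Proof.* The first claim follows from (5) and $\|q_t\|\le\|z_t\|$.

By (5) with $z_0=0$, each matrix $[\bar A^k\bar B\ \cdots\ \bar B]$ is a contraction. Thus
$$
\sum_{j\ge0}\bar A^j\bar B(\bar A^j\bar B)^\top\preceq I. \tag{6}
$$
In particular $\bar A^j\bar B\to0$. By (4), a finitely supported input applied from rest therefore produces an output of the same total energy.

Let $H_j=\bar C\bar A^{j-1}\bar B$ for $j\ge1$, and $H_j=0$ for $j\le0$. Separating the columns that multiply $z_0$ gives
$$
\Big\|\sum_sg_s\mathcal N_s\Big\|_F^2
=\Big\|\sum_sg_s\bar C\bar A^s\Big\|_F^2+\sum_{k=0}^{t-1}\Big\|\sum_sg_sH_{s-k}\Big\|_F^2
\ge\sum_{k\in\mathbb Z}\Big\|\sum_sg_sH_{s-k}\Big\|_F^2 .
$$
Here (6) bounds the sum of the terms with $k<0$, and the terms with $k\ge t$ vanish. The $i$th column of $\sum_sg_sH_{s-k}$ is the output at time $-k$ when input channel $i$ receives $g_s$ at time $-s$. Each of the $m$ channels therefore contributes exactly $\|g\|^2$ to the last sum. ∎

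The next lemma is the key estimate. The matrix $F$ acts on the time index and need not be Toeplitz, yet only its determinant enters the bound.

**Lemma 4.** *Let $F\in\mathbb R^{(t+1)\times(t+1)}$ be invertible, and let $\Lambda\ge1$. Let $\Pi$ be an orthogonal projector on $\mathbb R^p$ whose kernel has dimension at most $J$, where $J(t+1)\le m$. Then the set*
$$
\Omega=\Big\{\omega:\ \|\omega\|^2\le\Lambda,\quad \Big\|\Pi\sum_jF_{sj}\mathcal N_j\omega\Big\|\le1\ \text{ for }0\le s\le t\Big\}
$$
*satisfies*
$$
\operatorname{vol}\Omega\le(2\pi/m)^{D/2}\,e^{m(t+2)/2}\,\Lambda^{n'/2}\,|\det F|^{-(m-J)} .
$$

*Proof.* Write $F^\top F=\sum_k\mu_kg_kg_k^\top$ with orthonormal $g_k$, and put $E_k=\Pi\sum_sg_{ks}\mathcal N_s$. Lemma 3 gives $\sum_kE_k^\top E_k\preceq I$. It also shows that $\sum_sg_{ks}\mathcal N_s$ is a contraction whose squared Frobenius norm is at least $m$. The projection removes at most $J$ from this quantity, so $\|E_k\|_F^2\ge m-J$.

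Let $Q=\Lambda^{-1}I+\sum_k\mu_kE_k^\top E_k$, with orthonormal eigenvectors $h_l$. The numbers $p_{kl}=\|E_kh_l\|^2$ satisfy
$$
\sum_kp_{kl}\le1,\qquad \sum_lp_{kl}\ge m-J.
$$
By concavity of the logarithm,
$$
\det(\Lambda Q)=\prod_l\Big(1+\Lambda\sum_kp_{kl}\mu_k\Big)
\ge\prod_{k,l}(1+\Lambda\mu_k)^{p_{kl}}
\ge\big(\Lambda^{t+1}|\det F|^2\big)^{m-J}.
$$
Since $D-(m-J)(t+1)\le n'$, it follows that $(\det Q)^{-1/2}\le\Lambda^{n'/2}|\det F|^{-(m-J)}$.

On $\Omega$ we have $\omega^\top Q\omega\le t+2$. Hence
$$
\operatorname{vol}\Omega\le e^{m(t+2)/2}\int e^{-m\omega^\top Q\omega/2}\,d\omega
=e^{m(t+2)/2}(2\pi/m)^{D/2}(\det Q)^{-1/2}.\qquad∎
$$

### C. Proof of Theorem 1(ii)

Implied constants depend only on $\epsilon$ and $\kappa$.

*Step 1: parameters.* Choose $\theta\in(0,1/2)$ so small that
$$
\ell=\frac{1+\epsilon}{(1+\theta)^2},\qquad
\lambda=\frac{\ell(1-\theta)}{e^\theta(1+\theta)^2}
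$$
satisfy $\lambda>1$. Let $T$ be the least positive integer for which
$$
\eta:=e^{-3}(4\kappa TM^2)^{-\kappa/2}\quad\text{satisfies}\quad\eta\lambda^{T-1}>M .
$$
Put
$$
\tau=\frac{\theta\eta}{M\sqrt T},\qquad J=T\big\lceil1+2\tau^{-2}\log(M/\eta)\big\rceil .
$$
Then $T=O(\log M)$, and each of $1/\eta$, $1/\tau$ and $J$ is at most $M^{O(1)}$. For $c$ large, $JT\le m$.

Answer every sample request with zero. This fixes the sample points. Let $a_1,a_2,\dots$ be the nonzero ones, normalized to unit length.

Draw independent Gaussian vectors $z_0\sim\mathsf N(0,I_{n'}/(4\kappa m))$ and $f_0,\dots,f_{T-1}\sim\mathsf N(0,I_m/m)$. Let $x_0\in\operatorname{range}P$ solve $\Theta x_0=z_0$. Let $\mathcal G$ be the event that $\|z_0\|\le1$ and all singular values of $[f_0\ \cdots\ f_{T-1}]$ lie in $[1-\theta,1+\theta]$.

Markov's inequality gives $\mathbf{Pr}(\|z_0\|>1)\le1/4$. The singular values lie within $\sqrt{T/m}+s$ of $1$ with probability at least $1-2e^{-ms^2/2}$ [13, Theorem II.13]. Thus $\mathbf{Pr}(\mathcal G)\ge1/2$ for $c$ large.

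*Step 2: construction.* Start with the subspace $W=\{0\}$ of $\mathbb R^p$. At times $t=0,1,\dots$ proceed as follows.

1. If $\|z_t\|>M$, stop with *success*.
2. Let $y$ be the component of $q_t$ orthogonal to $W$. While $\|y\|\ge\eta\lambda^t$ and some $a_i$ has $|\langle y,a_i\rangle|>\tau\|y\|$, adjoin the first such $a_i$ to $W$ and recompute $y$.
3. If $\|y\|<\eta\lambda^t$, stop with *failure*. Otherwise set $\delta_t=\|y\|$ and $\xi_t=y/\delta_t$, adjoin $q_t$ to $W$, and define
$$
\psi_t(q)=\operatorname{sign}\langle q,\xi_t\rangle\,\big(|\langle q,\xi_t\rangle|-\tau\|q\|\big)_+ .
$$
4. Advance the plant with the learner's input $u_t$ and with $w_t=\ell\sum_{s\le t}\psi_s(q_t)f_s$.

In item 2 we always have $\|y\|\le\|q_t\|\le M$. The procedure therefore stops by time $T-1$. Each pass through the loop multiplies $\|y\|^2$ by at most $1-\tau^2$, so at most $J$ samples are adjoined in total.

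Suppose that $\mathcal G$ holds and the procedure succeeds at time $t$. Define
$$
\phi(q)=\ell\sum_{s<t}\psi_s(q)f_s .
$$
This map has the three required properties.

- It vanishes at the origin and at all samples, because $|\langle a_i,\xi_s\rangle|\le\tau$ for all $i$ and $s$.
- It reproduces the trajectory. Indeed, $\xi_s\perp q_j$ for $s>j$, so $\phi(q_j)=w_j$.
- It is $L$-Lipschitz. The $\xi_s$ are orthonormal, and $|\psi_s(q)-\psi_s(q')|\le|\langle q-q',\xi_s\rangle|+\tau\|q-q'\|$. Its Lipschitz constant is therefore at most $\ell(1+\theta)(1+\tau\sqrt T)\le L$.

It remains to show that $\mathcal G$ and failure occur together with probability less than $1/2$. Fix $t<T$, and let $\mathcal B_t$ be the event that $\mathcal G$ holds and the procedure fails at time $t$.

*Step 3: density of the trajectory.* Given $z_0,f_0,\dots,f_{s-1}$, the vector $\zeta_s$ is a known vector plus $\sigma_sR^{1/2}f_s$, where
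$$
\sigma_s=\ell(\delta_s-\tau\|q_s\|)\ge\ell(1-\theta)\delta_s>0
$$
is also known. Hence $\omega=(z_0,\zeta_0,\dots,\zeta_{t-1})$ determines $f_0,\dots,f_{t-1}$ and the whole procedure through item 3 at time $t$.

On the event that time $t$ is reached, the density of $\omega$ is the product of the successive conditional Gaussian densities. We have $\det R=1$, and $\|f_s\|\ge1-\theta$ on $\mathcal G$. At every $\omega$ arising from $\mathcal B_t$, this density is therefore at most
$$
(m/2\pi)^{D/2}(4\kappa)^{n'/2}e^{-mt(1-\theta)^2/2}\prod_{s<t}\sigma_s^{-m}. \tag{7}
$$

*Step 4: classification of failures.* On $\mathcal B_t$, put $\delta_t=\eta\lambda^t$. Let $\Pi$ project onto the orthogonal complement of all the samples that were adjoined. The final residual at each time $s\le t$ has the form $q_s-\sum_{j<s}\beta_{sj}q_j$ minus a combination of these samples. Thus
$$
\Big\|\Pi\Big(q_s-\sum_{j<s}\beta_{sj}q_j\Big)\Big\|\le\delta_s .
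$$

At most $T+J$ vectors were adjoined to $W$. Each has norm at most $M$ and lies at distance at least $\tau$ from the span of its predecessors. Cramer's rule and Hadamard's inequality give $|\beta_{sj}|\le(M/\tau)^{T+J}$.

Round $\beta_{sj}$ to the nearest multiple $\hat\beta_{sj}$ of $\theta\eta/(TM)$. Let $\hat\delta_s$ be the least number of the form $\eta(1+\theta)^k$, $k\in\mathbb N$, that is at least $(1+\theta)\delta_s$. Then
$$
\Big\|\Pi\Big(q_s-\sum_{j<s}\hat\beta_{sj}q_j\Big)\Big\|\le\hat\delta_s,\qquad
\eta\le\hat\delta_s\le(1+\theta)^2\delta_s. \tag{8}
$$
Call $(\Pi,\hat\beta,\hat\delta)$ the *type* of the failure. There are at most $(N+1)^J$ choices of $\Pi$. Each $\hat\delta_s$ takes $O(T)$ values, since $\eta\le\delta_s\le\eta\lambda^{T-1}$. The logarithm of the number of types is thus at most
$$
J\log(N+1)+O\big(T^2(T+J)\log M\big). \tag{9}
$$

*Step 5: probability of one type.* Fix a type. Let $F$ be lower triangular, with $F_{ss}=1/\hat\delta_s$ and $F_{sj}=-\hat\beta_{sj}/\hat\delta_s$ for $j<s$. By (5) and (8), every $\omega$ of this type lies in the set $\Omega$ of Lemma 4 with $\Lambda=TM^2$. Moreover,
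$$
|\det F|^{-1}=\prod_{s\le t}\hat\delta_s,\qquad \sigma_s\ge\lambda e^\theta\hat\delta_s\quad(s<t).
$$
Multiply (7) by the volume bound. The factors $\hat\delta_s^{\,m}$ with $s<t$ cancel. Using $n'\le\kappa m$ and $1-(1-\theta)^2\le2\theta$, we find that the type has probability at most
$$
\Big[e\,(4\kappa TM^2)^{\kappa/2}\lambda^{-t}\hat\delta_t\Big]^m\prod_{s\le t}\hat\delta_s^{-J}\ \le\ e^{-m}\eta^{-JT}.
$$
The last inequality uses $\hat\delta_t\le e\eta\lambda^t$ and the definition of $\eta$.

Summing over types and times, with (9), gives
$$
\sum_{t<T}\mathbf{Pr}(\mathcal B_t)\le\exp\Big(-m+J\log(N+1)+O\big(T^2(T+J)\log M\big)\Big).
$$
This is less than $1/2$ when $m\ge M^c\log(N+2)$ and $c$ is large. Some outcome in $\mathcal G$ therefore ends in success.

If $N=0$, use $J=0$ and $\psi_s(q)=\langle q,\xi_s\rangle$. Then $\phi$ is linear and $\sigma_s=\ell\delta_s$, so all the estimates remain valid. The last exponent becomes $-m+O((\log M)^4)$. ∎

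### D. Consequences for safe initialization

Consider first a network of $m$ copies of a controllable single-input agent $(A_1,B_1,C_1)$ with $C_1\ne0$. Its matrices are $I_m\otimes A_1$, $I_m\otimes B_1$ and $I_m\otimes C_1$, and $\phi$ may couple all the agents. Here $R_\alpha=\gamma(\alpha)^2I_m$, and $L_{\rm sdp}$ does not depend on $m$.

Let $N_m(L,M)$ be the least number of samples with which some learner ensures $\|x_t\|\le M$ for all $t$, all $\|x_0\|\le1$ and all $\phi\in\mathcal F_L$.

**Corollary 1.** *Fix the agent and $L$. There is $M_0$ such that, for every fixed $M\ge M_0$,*
$$
N_m(L,M)=\begin{cases}0\ \text{ for all }m,& L<L_{\rm sdp}(1),\\ e^{\Theta(m)}\ \text{ as }m\to\infty,& L>L_{\rm sdp}(1).\end{cases}
$$

*Proof.* In the first case, a solution $(X,K,\nu)$ of (2) for one agent gives the solution $(I_m\otimes X,I_m\otimes K,\nu)$ for the network. The condition number of $I_m\otimes X$ does not depend on $m$.

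In the second case, there are $b,b'>0$ independent of $m$ such that $\|x\|_P\le b'\|x\|$ everywhere and $\|x\|_P\ge b\|x\|$ on $\operatorname{range}P$. The problem is invariant under a common rescaling of states, inputs and samples. Theorem 1, with overshoot $\max(2,Mb'/b)$, therefore gives $N_m\ge e^{\Omega(m)}$.

For the upper bound, choose $K$ so that $A_K=A_1+B_1K$ is Schur stable. Put $c_1=\sup_{t\ge0}\|A_K^t\|$ and $c_2=\sum_{t\ge0}\|A_K^tB_1\|$. Sample $\phi$ on a $c_1/(c_2L)$-net of the ball of radius $2c_1\|C_1\|$. Such a net can be chosen with $e^{O(m)}$ points. Apply $(I_m\otimes K)x_t$ minus the value of $\phi$ at the sample nearest to $q_t$. Induction gives $\|x_t\|\le2c_1$. ∎

The guarantee in [1] is an exponential bound valid from every initial state, obtained from an overestimate of the true Lipschitz constant. For such a guarantee, the obstruction persists for any finite dataset, whatever its values.

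**Corollary 2.** *Let $\alpha,\epsilon,\kappa,c$ be as in Theorem 1. Suppose that $n\le\kappa m$, $L\bar\gamma(\alpha)\ge1+\epsilon$, $M\ge2$ and $m\ge c(\log M)^4$. Let a learner take finitely many samples of any $\phi_0\in\mathcal F_{L_0}$ with $L_0<L$. Then some $\phi\in\mathcal F_L$ agrees with these samples and produces a trajectory with $\|x_t\|_{P_\alpha}>M\alpha^t\|x_0\|_{P_\alpha}$ for some $t$.*

*Proof.* Once its data are fixed, the learner is a learner with no samples. Fix $\varrho>0$. Theorem 1 and rescaling give a linear map $\Delta$ with $\|\Delta\|\le L$, and a trajectory with $\|x_0\|_{P_\alpha}\le\varrho/M$ that violates $\|x_t\|_{P_\alpha}\le\varrho\alpha^t$. Before the first violation, $\|q_s\|\le\varrho$.

Choose $\varrho$ so that $2L\varrho\le(L-L_0)\|a\|$ for every nonzero sample $a$. For $\|q\|\le\varrho$,
$$
\|\phi_0(a)-\Delta q\|\le L_0\|a\|+L\varrho\le L\|a-q\| .
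$$
The map equal to $\Delta$ on this ball and to $\phi_0$ at the samples is thus $L$-Lipschitz. Kirszbraun's theorem [14] extends it to $\mathbb R^p$ with the same constant. ∎

## IV. Learning With Unrestricted Transients

We now drop all conditions on the dimensions and all bounds on overshoot. Let $L^\star$ be the supremum of those $L$ for which some learner with finitely many samples keeps every trajectory bounded, for all $\phi\in\mathcal F_L$ and all $x_0$. Write $L_{\rm sdp}=L_{\rm sdp}(1)$.

### A. An upper bound for all matched plants

As in [4], we choose the slope of $\phi$ whenever its argument enters new territory. Identity (3) takes the place of the one-step recursion used there.

**Theorem 2.** *Suppose that $L\gamma(\rho)(1-1/\rho)>1$ for some $\rho>1$. For every learner with finitely many samples, there are $\phi\in\mathcal F_L$ and $x_0$ with $\inf_t\rho^{-t}\|x_t\|>0$. Consequently,*
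$$
L_{\rm sdp}\le L^\star\le e(n+1)L_{\rm sdp}.
$$

*Proof.* Let $v$ be a unit eigenvector for the largest eigenvalue of $R_\rho$. We construct $\phi(q)=g(\|q\|)v$. Answer all sample requests with zero. Let $\varrho_{-1}\ge0$ bound the norms of the samples, and set $g=0$ on $[0,\varrho_{-1}]$.

Put $\varrho_t=\max(\varrho_{t-1},\|q_t\|)$ and $\Delta_t=\varrho_t-\varrho_{t-1}$. At time $t$, extend $g$ continuously to $[\varrho_{t-1},\varrho_t]$ with slope $L$ or $-L$. The two resulting values of $\phi(q_t)$ differ by $2L\Delta_tv$. We choose a sign for which
$$
\|u_t+\phi(q_t)-K_\rho x_t\|_{R_\rho}\ge L\gamma(\rho)\Delta_t .
$$
If the $\varrho_t$ stay bounded, extend $g$ continuously by a constant beyond their limit. Then $\phi\in\mathcal F_L$. Summing (3) gives
$$
\rho^{-2T}\|x_T\|_{P_\rho}^2\ge\|x_0\|_{P_\rho}^2+\sum_{t<T}\rho^{-2t}\big(L^2\gamma(\rho)^2\Delta_t^2-\varrho_t^2\big). \tag{10}
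$$

Let
$$
k=L\gamma(\rho)(1-1/\rho),\qquad b=\frac{\varrho_{-1}}{\sqrt{1-\rho^{-2}}},\qquad
S=\frac{\big(\sum_{t<T}\rho^{-2t}\Delta_t^2\big)^{1/2}}{1-1/\rho}.
$$
Since $\varrho_t=\varrho_{-1}+\sum_{s\le t}\Delta_s$, Young's convolution inequality gives $\sum_{t<T}\rho^{-2t}\varrho_t^2\le(S+b)^2$. The sum in (10) is therefore at least
$$
k^2S^2-(S+b)^2\ge-\frac{k^2b^2}{k^2-1}.
$$
This bound depends on neither $T$ nor $x_0$. Taking for $x_0$ a large multiple of $Bv$ proves the first claim.

For $\rho=1+1/n$, Lemma 2 gives $\gamma(\rho)(1-1/\rho)\ge\gamma(1)/(e(n+1))$. The upper bound on $L^\star$ follows from Proposition 1, and the lower bound follows from (2). ∎

### B. A learner that attains the linear factor

A long relative degree works in the learner's favor. It can probe $\phi$ at many points before the first probing error returns. We combine such probes with the nearest-neighbor cancellation of [4].

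**Theorem 3.** *Let $m=p=1$. Let $r$ be the relative degree, so that $h=CA^{r-1}B$ is the first nonzero Markov parameter. Suppose that all roots of $C\operatorname{adj}(zI-A)B$ lie in the open unit disc. Then $L_{\rm sdp}=1/|h|$ and*
$$
\lfloor r/2\rfloor+1\le L^\star/L_{\rm sdp}\le e(r+1).
$$
*If $|h|L<\lfloor r/2\rfloor+1$, a learner with no samples achieves $\sum_t(\|x_t\|^2+u_t^2)\le c'\|x_0\|^2$ for all $\phi\in\mathcal F_L$, where $c'$ depends only on the plant and $L$.*

*Proof.* Put $K=-CA^r/h$. Then
$$
q_{t+r}=h\big(u_t+\phi(q_t)-Kx_t\big),\qquad x_{t+1}=(A+BK)x_t+Bq_{t+r}/h. \tag{11}
$$
The eigenvalues of $A+BK$ are $0$ and the roots in the hypothesis, so this matrix is Schur stable. After a unit impulse at time $0$, the output $q_r=h$ is unavoidable, and the feedback $K$ makes all other outputs zero. Thus $\gamma(\rho)=|h|\rho^{-r}$ for $\rho\ge1$. Proposition 1 gives $L_{\rm sdp}$, and Theorem 2 with $\rho=1+1/r$ gives the upper bound.

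Now let $k=\lfloor r/2\rfloor$ and $\ell=|h|L<k+1$. From $x_0$, compute
$$
a=\max_{0\le j<r}|CA^jx_0|,\qquad s=\frac{2\ell^2a}{k+1-\ell}.
$$
Define targets $(y_0,\dots,y_{2k-1})=(s,-s,2s,-2s,\dots,ks,-ks)$, and $y_t=0$ for $t\ge2k$. Let $\hat q_t$ be the first point in the list $0,q_0,\dots,q_{t-1}$ that is nearest to $q_t$, and put $d_t=|q_t-\hat q_t|$. The value $\phi(\hat q_t)$ is known at time $t$. Apply
$$
u_t=Kx_t+y_t/h-\phi(\hat q_t).
$$
By (11), $|q_{t+r}-y_t|\le\ell d_t$. We claim that $d_t\le s+2\ell a$ for all $t\ge r$.

For $t<r$ we have $d_t\le|q_t|\le a$, so $q_r,\dots,q_{2r-1}$ are within $\ell a$ of their targets. Each target is within $s$ of $0$ or of an earlier target. This proves the claim for $r\le t<2r$.

For $t\ge2r$, induction gives $|q_t|\le\ell(s+2\ell a)=(k+1)s$. Thus $q_t$ is within $s$ of one of $0,\pm s,\dots,\pm ks$, and $d_t\le s+\ell a$. The claim follows.

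All $q_t$ therefore lie in an interval about $0$ of length $E=O(a)$. The points $q_t$ with $d_t>\delta$ are $\delta$-separated from each other and from $0$, so there are at most $E/\delta$ of them. Hence $\sum_td_t^2\le E^2\sum_{j\ge1}j^{-2}$, and $\sum_tq_t^2=O(a^2)$. The bounds on $x_t$ and $u_t$ follow from (11). ∎

Taking $r=n$ shows that the supremum of $L^\star/L_{\rm sdp}$ over plants (1) with $n$ states lies between $(n+1)/2$ and $e(n+1)$.

## V. Examples

### A. Torsional pendulums

The Euler-discretized pendulum of [1], with sampling time $\tau_s$, has the form (1) with $n=r=2$ and $h=\tau_s^2$. Hence $L_{\rm sdp}=\tau_s^{-2}$. For one pendulum, Theorem 3 and Theorem 2 with $\rho=3/2$ give $2\le L^\star/L_{\rm sdp}\le27/4$.

For $m$ pendulums with an unknown Lipschitz coupling of their angles, Corollary 1 applies. Any fixed improvement on $\tau_s^{-2}$, with overshoot bounded independently of $m$, requires exponentially many samples.

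### B. An unstable zero

Consider the agent $q_{t+1}=v_t-av_{t-1}$, where $v_t=u_t+\phi(q_t)$, the state is $(v_{t-1},v_{t-2})$, and $|a|>1$. Let $V(s)=\sum_tv_ts^t$ with $v_0=1$ and square-summable coefficients. On the unit circle,
$$
\|(1-as)V\|_2=\|(a-s)V\|_2\ge|a|,
$$
with equality for $V=a/(a-s)$. So $\gamma(1)=|a|$, and networks of these agents have the threshold $1/|a|$.

A prediction error reaches the next argument of $\phi$ with gain $1$, for every $a$. Growth of errors from one step to the next would therefore explain an obstruction only for $L>1$. Lemma 4 supplies the range $1/|a|<L\le1$.

### C. An unmatched nonlinearity

Let $\lambda\approx-1.4656$ be the real root of $\lambda^3+\lambda^2+1=0$. For $q_t,y_t,v_t\in\mathbb R^m$, consider
$$
q_{t+1}=u_t,\qquad y_{t+1}=\lambda y_t+q_t,\qquad v_{t+1}=\lambda v_t+y_t+\phi(q_t).
$$
The inputs $u_0=-\lambda(\lambda y_0+q_0)$ and $u_1=0$ give $q_2=y_2=0$. Next apply $(u_2,\dots,u_6)=(a,a,0,a,0)$ with $a=-\lambda^5v_2/(3\lambda^2+2\lambda)$. Then $q_7=0$, $y_7=(\lambda^3+\lambda^2+1)a=0$, and
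$$
v_7=\lambda^5v_2+(3\lambda^2+2\lambda)a+(\lambda^3+\lambda^2+1)\phi(a)=0 .
$$
This policy reaches the origin for every $L$. It needs no samples, and its overshoot bound is independent of $m$.

Now suppose that the analogue of (2) for this plant holds with $\alpha=1$ and $u=K^qq+K^yy+K^vv$. The inequality extends to complex vectors. Hence the closed-loop matrix $A_\delta$ for $\phi(q)=\delta q$ has spectral radius at most $1$ for all complex $|\delta|\le L$. Block elimination gives
$$
\det A_\delta=\det\big(\lambda^2K^q-\lambda K^y+(1-\lambda\delta)K^v\big),\qquad
|\det K^v|=|\det(A_0-\lambda I)|\ge(|\lambda|-1)^{3m}.
$$
Cauchy's estimate for the coefficient of $\delta^m$ gives $(|\lambda|L)^m|\det K^v|\le1$. Thus $L\le|\lambda|^{-1}(|\lambda|-1)^{-3}<7$.

The SDP is therefore infinitely conservative for this plant, in every dimension. The policy wins by cancelling three occurrences of the same unknown value $\phi(a)$.

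## VI. Conclusions

For large matched plants with bounded $n/m$ and $R_\alpha$ proportional to the identity, the Lipschitz SDP has the best threshold available to any deterministic learner with bounded overshoot and subexponentially many samples. In this setting the premise of [1] holds in a strong form: reducing the data to a valid Lipschitz bound loses nothing in the threshold. When only boundedness is required, the largest gain from learning on matched plants is of order $n$.

Three questions remain open here: the exact threshold between $1/\gamma$ and $1/\bar\gamma$ when these differ, high-probability guarantees for randomized learners, and a characterization of the unmatched plants for which the SDP is exact.
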